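# Near-Optimal Distributionally Robust PAC Learning from Multiple Sources under Arbitrary Transport Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributionally robust learner must perform well on all distributions close to those that generated its data. Guarantees for Wasserstein neighborhoods usually require a regular loss class or low-dimensional data, and they do not determine whether finite VC dimension suffices. We show that it does, for every transport cost and every radius. We consider $k$ sources, each perturbed within its own transport ball, and the worst mixture of the perturbed sources. For VC dimension $d$, excess robust risk $\varepsilon$ is attainable with $O(d\log(2k)/\varepsilon^2)+\widetilde O(k/\varepsilon^2)$ samples, which is optimal up to logarithmic factors. For one source we obtain the optimal order $(d+\log(1/\delta))/\varepsilon^2$. The upper bounds extend to all bounded convex losses, in terms of the ordinary Rademacher complexity. Our learner averages hypotheses. In contrast, a learner that returns a single hypothesis can need exponentially many samples in the ambient dimension, even when $d=1$.

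## 1 Introduction

**Table 1.** Comparison of sample-size guarantees. Here $d$ is the VC dimension and $d^*<2^{d+1}$ is the dual VC dimension.

| Work | Local ambiguity | Sources | Guarantee |
|---|---|---|---|
| Lee and Raginsky [13], Sinha et al. [19] | Wasserstein | 1 | depends on sup-norm entropy |
| Montasser et al. [16] | perturbation sets | 1 | $\widetilde O(dd^*/\varepsilon^2)$ |
| Montasser [15] | perturbation sets | 1 | $\widetilde O(d/\varepsilon^2)$ |
| Zhang et al. [20] | none | $k$ | $\widetilde O((d+k)/\varepsilon^2)$ |
| Liu et al. [14] | Wasserstein | $k$ | dimension-dependent coverage |
| **Theorem 1** | any transport cost | 1 | $O((d+\log(1/\delta))/\varepsilon^2)$ |
| **Theorem 2** | any transport costs | $k$ | $O(d\log(2k)/\varepsilon^2)+\widetilde O(k/\varepsilon^2)$ |

A model trained on several data sources faces two kinds of change at deployment. Each source may drift, and the proportions of the sources may change. Distributionally robust optimization (DRO) protects against both by minimizing a worst-case risk. A basic question is how many additional samples this protection requires.

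Drift within a source is commonly modeled by a Wasserstein ball [5, 10]. Generalization bounds for the resulting risk rely on assumptions such as continuity of the losses and finite covering numbers in the supremum norm [12, 13, 19]. General VC classes satisfy neither. More is known for adversarial examples, where every point can move freely within a fixed perturbation set. There, VC classes are learnable, though only improperly [16], and bagging gives a sample size linear in $d$ [15]. A Wasserstein ball of finite order is different: all points share one budget, which the adversary allocates after seeing the predictor.

Uncertain source proportions are the subject of agnostic federated learning [17] and multi-distribution learning [6, 11]. If samples can be requested from any source, then $\widetilde O((d+k)/\varepsilon^2)$ samples suffice [20]; see also [18]. The analysis in [20] uses uniform convergence and best responses within a fixed class. Both can fail for robust losses.

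Recently, Liu et al. [14] combined the two uncertainties by taking all mixtures of source-wise Wasserstein balls. They showed that the objective separates across sources, and they gave coverage guarantees and a federated algorithm. To our knowledge, the PAC sample complexity of minimizing this objective has been open, even for one source and the $1$-Wasserstein distance.

In this paper, we determine it up to logarithmic factors. Table 1 places the results among earlier ones. Our contributions are as follows:

1. For one source, we bound the excess robust risk by the Rademacher complexity of the *unperturbed* loss class. The bound does not depend on the cost or the radius.
2. For $k$ sources, we show that this sample size grows by a factor $O(\log 2k)$ and an additive term $\widetilde O(k/\varepsilon^2)$.
3. We show that proper learners, including empirical Wasserstein DRO, admit no such guarantee. For one source and the usual classification costs, we give a deterministic improper classifier using $O((d+\log(1/(\varepsilon\delta)))/\varepsilon^2)$ samples.

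Several tools come from earlier work. Bagging robust empirical minimizers, and fixing the attack against the bagged predictor in the analysis, is due to Montasser [15]. The two-martingale conversion of leave-one-out bounds is from Aden-Ali et al. [1], with an agnostic version in [7]. Reuse of training samples across weight vectors is from [20], and holdout reuse by description length is from [8].

We add two steps. First, we bag hypotheses jointly with their transport multipliers, which handles the shared budget. Second, we control the *positive parts* of the source-wise excess risks. The unnormalized source weights then only increase, as in realizable collaborative learning [6], and no best-response property is needed. Peng [18] also truncates losses, within a different recursive scheme.

**Notations:** We write $[k]=\{1,\dots,k\}$ and $(u)_+=\max\{u,0\}$. The probability simplex in $\mathbb R^k$ is $\Delta_{k-1}$. Logarithms are natural unless a base is shown. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal, and $\widetilde O(\cdot)$ hides logarithmic factors.

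## 2 Problem statement

Examples $z=(x,y)$ belong to a standard Borel space $\mathcal Z=\mathcal X\times\mathcal Y$. Predictors map $\mathcal X$ into a convex subset of a Euclidean space. The loss $\ell(f,z)=\ell(f(x),y)$ lies in $[0,1]$ and is convex in the prediction. A class $\mathcal H$ of predictors is given. Predictors, losses and costs are Borel. As is customary, we assume that the approximate minimizers used below are selected measurably, which is automatic when $\mathcal Z$ is countable.

The main example is *binary classification*, with $\mathcal H\subseteq\{0,1\}^{\mathcal X}$, $\mathcal Y=\{0,1\}$ and $\ell(f,z)=|f(x)-y|$. A predictor $f:\mathcal X\to[0,1]$ is a randomized classifier that outputs $1$ with probability $f(x)$.

### 2.1 Within-source ambiguity

Source $i\in[k]$ has an unknown distribution $P_i$. It also has a known radius $r_i>0$ and a known cost $c_i:\mathcal Z^2\to[0,\infty]$ with $c_i(z,z)=0$. Let $\mathcal W_i$ consist of the laws of $z'$ over all random pairs $(z,z')$ such that

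$$z\sim P_i,\qquad \mathbb E\,c_i(z,z')\le r_i .$$

The robust risk on source $i$ is

$$R_i(f):=\sup_{Q\in\mathcal W_i}\mathbb E_{z'\sim Q}\,\ell(f,z').$$

The $p$-th power of a metric gives a $p$-Wasserstein ball. Costs with values in $\{0,\infty\}$ give adversarial examples. The *trivial cost*, which is infinite off the diagonal, gives the ordinary risk.

### 2.2 Cross-source mixtures

The global ambiguity set of [14] is

$$\mathcal W_{\rm G}:=\Big\{\sum_{i=1}^k\alpha_iQ_i:\ \alpha\in\Delta_{k-1},\ Q_i\in\mathcal W_i\Big\}.$$

The $Q_i$ can be chosen separately, and the expected loss is linear in $\alpha$. This gives the separability identity of [14], in the form

$$R(f):=\sup_{Q\in\mathcal W_{\rm G}}\mathbb E_Q\,\ell(f,\cdot)=\max_{i\in[k]}R_i(f).$$

### 2.3 Problem formulation

Let $\mathrm{OPT}:=\inf_{h\in\mathcal H}R(h)$. A learner draws independent samples from the $P_i$, choosing the sources adaptively. It is an *$(\varepsilon,\delta)$-learner* if, for all $P_1,\dots,P_k$, its output satisfies

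$$R(\hat f)\le \mathrm{OPT}+\varepsilon$$

with probability at least $1-\delta$. The worst-case distribution may depend on $\hat f$. The learner is *proper* if $\hat f\in\mathcal H$.

We measure the class by its ordinary Rademacher complexity. For independent uniform signs $\sigma_t$, define

$$\mathfrak R(m):=\sup_{z_1,\dots,z_m\in\mathcal Z}\mathbb E\sup_{h\in\mathcal H}\frac1m\sum_{t=1}^m\sigma_t\ell(h,z_t),\qquad m_{\mathcal H}(\varepsilon):=\min\{m:\mathfrak R(m)\le\varepsilon\}.$$

The function $\mathfrak R$ is nonincreasing and does not involve the costs. For binary classes of VC dimension $d\ge1$, it is classical that $\mathfrak R(m)=O(\sqrt{d/m})$ [9].

We address two questions:

1. **Learnability:** Does $\mathfrak R(m)\to0$ imply learnability for all costs and radii?
2. **Sample complexity:** How many samples are needed, compared with learning one unperturbed source?

## 3 Limits on out-of-sample performance

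### 3.1 Proper learning

Empirical DRO returns a member of $\mathcal H$. The next result adapts the construction of [16] to show that every such rule can suffer from the dimension.

**Proposition 1 (Failure of Proper Learning).** *Let $k=1$ and let $\mathcal X$ be the unit ball of $\mathbb R^D$, with $D\ge3$. Use the cost $\|x-x'\|_2$ with label changes forbidden, and radius $1/100$. There is a class of VC dimension $1$ for which every proper learner using at most $2^D/8$ samples has $\mathbb E R(\hat f)-\mathrm{OPT}>2/5$ on some distribution.*

*Proof.* See Appendix A.1.

### 3.2 Arbitrary learners

Our benchmark is the known lower bound for unperturbed sources [2, 11]. We include an argument that covers randomized classifiers.

**Proposition 2 (Minimax Lower Bound).** *Let $\mathcal H$ be a binary class of VC dimension $d\ge2$, and let $\varepsilon,\delta\le1/200$. Under the trivial cost, every $(\varepsilon,\delta)$-learner needs $\Omega((d+k\log(1/\delta))/\varepsilon^2)$ samples.*

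*Proof.* See Appendix A.2.

## 4 Penalized reformulation and algorithm design

From now on we divide $c_i$ by $r_i$, so that every radius equals $1$.

### 4.1 A jointly convex reformulation

For $\theta=(f,\lambda)$ with $\lambda\in[0,1]^k$, define

$$\phi(\theta;i,z):=\lambda_i+\sup_{z':\,c_i(z,z')<\infty}\{\ell(f,z')-\lambda_ic_i(z,z')\},\qquad L_i(\theta):=\mathbb E_{z\sim P_i}\phi(\theta;i,z).$$

Both functions take values in $[0,2]$ and are jointly convex in $(f,\lambda)$. We use the standard transport duality [5, 10], whose pointwise penalized form also appears in [14, 19].

**Lemma 1 (Duality).** *For every predictor $f$ and every $i$, we have $R_i(f)=\min_{\lambda_i\in[0,1]}L_i(f,\lambda)$.*

*Proof.* See Appendix B.1.

Let $\Theta:=\mathcal H\times[0,1]^k$. For weights $w\in\Delta_{k-1}$ and a level $v\in[0,2]$, define the *weighted violation*

$$J(\theta):=\sum_{i=1}^kw_i\,(L_i(\theta)-v)_+ .$$

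An *example from $w$* is a pair $\xi=(i,z)$ with $i\sim w$ and $z\sim P_i$. For $I\subseteq[k]$, put

$$\phi_I(\theta;\xi):=\mathbf 1\{i\in I\}\,(\phi(\theta;\xi)-v)\in[-v,\,2-v].$$

Then $J(\theta)=\max_I\mathbb E\,\phi_I(\theta;\xi)$. Its empirical version on the examples indexed by $A$ is

$$\hat J_A(\theta):=\max_{I\subseteq[k]}\frac1{|A|}\sum_{t\in A}\phi_I(\theta;\xi_t).$$

### 4.2 Algorithm design

The learner has two modules.

**Joint bagging of hypotheses and multipliers:** The first module minimizes the weighted violation. It also returns a score, which lets us choose $v$ without knowing $\mathrm{OPT}$.

> **Algorithm 1.** *Input:* a level $v$ and examples $\xi_1,\dots,\xi_{3m}$.
>
> 1. For each $m$-subset $A\subseteq[3m]$, choose $\theta_A\in\Theta$ with $\hat J_A(\theta_A)\le\inf_\Theta\hat J_A+1/m$. Use a rule that depends only on $v$ and the multiset $\{\xi_t:t\in A\}$.
> 2. For $|B|\ge m$, let $\bar\theta_B$ be the average of $\theta_A$ over all $m$-subsets $A\subseteq B$.
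> 3. Return
> $$\hat\theta:=\frac1m\sum_{s=2m+1}^{3m}\bar\theta_{[s-1]},\qquad S:=\max_{I\subseteq[k]}\frac1m\sum_{s=2m+1}^{3m}\phi_I(\bar\theta_{[s-1]};\xi_s).$$

**Weight updates with sample reuse:** The second module doubles the weight of a source whenever its cumulative violation crosses an integer. Each source has one training stream of independent samples, drawn only as needed, and one independent holdout set. Both are reused in all rounds. Set

$$\gamma:=\frac\varepsilon{14},\qquad T:=\Big\lceil\frac{\log_2(2k)}\gamma\Big\rceil,\qquad K:=\lceil6\gamma T\rceil,\qquad V:=\gamma\mathbb Z\cap[0,2],$$

$$m:=\max\Big\{m_{\mathcal H}\Big(\frac\gamma4\Big),\ \Big\lceil\frac{900}{\gamma^2}\Big(k+\log\frac{3T|V|(K+1)^k}\delta\Big)\Big\rceil\Big\},\qquad b:=\Big\lceil\frac2{\gamma^2}\log\frac{6kT\binom{T+K}K}\delta\Big\rceil .$$

> **Algorithm 2.** Draw $b$ holdout samples from each source. Let $\hat L_i(\theta)$ be the mean of $\phi(\theta;i,\cdot)$ on holdout $i$. Set $G_{0,i}=0$. For $t=1,\dots,T$:
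>
> 1. Set $a_{t,i}:=\min\{\lfloor G_{t-1,i}\rfloor,K\}$ and $w_{t,i}:=2^{a_{t,i}}/\sum_j2^{a_{t,j}}$.
> 2. Rewind all training streams. Draw $3m$ independent source indices from $w_t$, and pair each with the next sample in the corresponding stream.
> 3. Run Algorithm 1 on these examples for every $v\in V$. Let $v_t$ be the least level with score at most $\gamma$, or $\max V$ if there is none. Let $\theta_t=(f_t,\lambda_t)$ be the output at that level.
> 4. Set $g_{t,i}:=\frac12(\hat L_i(\theta_t)-v_t)_+$ and $G_{t,i}:=G_{t-1,i}+g_{t,i}$.
>
> Return $\hat f:=\frac1T\sum_{t=1}^Tf_t$.

## 5 Sample complexity analysis

We begin with the guarantee for the first module.

**Proposition 3 (Generalization of Joint Bagging).** *Fix $w$ and $v$, and run Algorithm 1 on $3m$ independent examples from $w$. Let*

$$e_m:=2\mathfrak R(m)+15\sqrt{\frac{k+\log(1/\delta)}m}.$$

*With probability at least $1-\delta$, we have $J(\hat\theta)\le S+e_m$ and $S\le\inf_\Theta J+e_m$.*

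*Proof.* See Appendix B.2.

**Theorem 1 (One Source).** *Let $k=1$. For every cost and radius, Algorithm 1 with $v=0$ uses $3m$ samples and returns $\hat\theta=(\hat f,\hat\lambda)$ such that, with probability at least $1-\delta$,*

$$R(\hat f)\le\mathrm{OPT}+4\mathfrak R(m)+30\sqrt{\frac{1+\log(1/\delta)}m}.$$

*In particular, $O((d+\log(1/\delta))/\varepsilon^2)$ samples suffice for VC dimension $d\ge1$.*

*Proof.* Here $J=L_1$. Lemma 1 gives $R(\hat f)\le J(\hat\theta)$ and $\inf_\Theta J=\mathrm{OPT}$. Apply Proposition 3. ∎

We now state the main result.

**Theorem 2 (Multiple Sources).** *Let $\varepsilon,\delta\in(0,1/2]$. For all costs and radii, with probability at least $1-\delta$, Algorithm 2 returns $\hat f\in\operatorname{conv}\mathcal H$ with $R(\hat f)\le\mathrm{OPT}+\varepsilon$ and draws*

$$O\left(m_{\mathcal H}\Big(\frac\varepsilon{56}\Big)\log(2k)+\frac k{\varepsilon^2}\Big[\log(2k)\,\log\frac{\log(4k)}\varepsilon+\log\frac1\delta\Big]\right)$$

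*samples in total. For VC dimension $d\ge1$, the first term is $O(d\log(2k)/\varepsilon^2)$.*

*Proof.* See Appendix C.

Stopping when this budget is exhausted makes the sample bound hold on every run.

**Remark 1 (Optimality).** Fix a binary class with $d\ge2$ and consider the worst case over costs. By Proposition 2, Theorem 1 is optimal up to a universal constant. Theorem 2 is optimal up to factors logarithmic in $k$ and $1/\varepsilon$. Within these factors, no transport cost is harder than the trivial one.

**Remark 2 (Randomized Benchmarks).** For binary labels, $|f(x)-y|$ is affine in $f(x)\in[0,1]$. Hence $\mathcal H$ and $\operatorname{conv}\mathcal H$ have the same $\mathfrak R$. Applied to $\operatorname{conv}\mathcal H$, both theorems compete with the best mixture of hypotheses at the same sample size.

The classifiers above are randomized. For one source, randomization can be removed under the usual classification costs.

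**Theorem 3 (Deterministic Classifiers).** *Let $k=1$, let $\mathcal H$ be a binary class of VC dimension $d\ge1$, and let $\varepsilon,\delta\in(0,1/2]$. Suppose that*

$$c_1((x,y),(x',y'))=c_0(x,x')+\kappa\,\mathbf 1\{y\ne y'\},$$

*where $c_0$ is any cost on $\mathcal X$ and $\kappa\in(0,\infty]$. There is an $(\varepsilon,\delta)$-learner that returns a $\{0,1\}$-valued classifier and uses $O((d+\log(1/(\varepsilon\delta)))/\varepsilon^2)$ samples.*

*Proof.* See Appendix D.

This matches Proposition 2 whenever $\delta\le\varepsilon$ or $d\ge\log(1/\varepsilon)$.

## 6 Conclusion

Finite VC dimension suffices for learning against the worst mixture of transport-perturbed sources. The minimax sample complexity is $(d+k)/\varepsilon^2$ up to logarithmic factors, as it is without perturbations. Proper learners can require exponentially more samples.

The results are statistical, and we make no claim about running time. We have not closed the logarithmic gaps for $k>1$, nor determined whether the term $\log(1/\varepsilon)$ in Theorem 3 is necessary.

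# Appendix

## A Proofs of the lower bounds

### A.1 Proof of Proposition 1

By a volume argument, the unit ball contains $M=2^D$ points $u_1,\dots,u_M$ at pairwise distance at least $1/2$. For each $B\subset[M]$ of size $M/2$ and each $j\in B$, choose a point $u_{B,j}$ of the ball within distance $1/100$ of $u_j$. Choose all these points distinct.

Let $h_B$ be the indicator of $\{u_{B,j}:j\in B\}$. The supports are disjoint, so this class has VC dimension $1$.

Let $P_B$ be uniform on $\{(u_j,0):j\notin B\}$. Making $h_B$ err costs at least $49/100$ per unit of mass, so $\mathrm{OPT}\le1/49$. For any $B'$, moving $u_j$ to $u_{B',j}$ for all $j\in B'\setminus B$ is within the budget. Thus

$$R(h_{B'})\ge\frac{2|B'\setminus B|}M.$$

Draw $B$ uniformly. Given at most $M/8$ samples, $B$ is uniform among the sets of size $M/2$ that avoid the observed indices. Each index therefore belongs to $B$ with conditional probability at most $(M/2)/(7M/8)=4/7$. Every proper output has expected robust risk at least $3/7$, and $3/7-1/49>2/5$. Some fixed $B$ attains this bound. ∎

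### A.2 Proof of Proposition 2

First take all sources equal. The classical $\Omega(d/\varepsilon^2)$ bound for deterministic classifiers [2, Theorem 5.2] uses distributions on a shattered set, where $\mathcal H$ contains a Bayes classifier. Rounding $f$ at $1/2$ at most doubles its excess over the Bayes risk. The bound therefore also holds for randomized classifiers.

Next let $x$ be uniform on a shattered pair, with $y$ independent of $x$. Let $\bar f$ be the mean of $f$ on the pair.

- In the null instance, every source has $\mathbb Ey=\frac12+4\varepsilon$. The risk is $\frac12+4\varepsilon(1-2\bar f)$, so success requires $\bar f\ge7/8$.
- In alternative $j$, source $j$ is changed to have $\mathbb Ey=\frac12-4\varepsilon$. Now $\mathrm{OPT}\le\frac12$, so success requires $\bar f\le5/8$.

Let $N_j$ count the samples from source $j$, and let $\mathrm{kl}$ denote binary relative entropy. The chain rule and data processing give

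$$\mathbb E_{\rm null}[N_j]\cdot\mathrm{kl}\big(\tfrac12+4\varepsilon,\tfrac12-4\varepsilon\big)\ge\mathrm{kl}(1-\delta,\delta).$$

Hence $\mathbb E_{\rm null}N_j=\Omega(\log(1/\delta)/\varepsilon^2)$. Summing over $j$ completes the proof. ∎

## B Proof of Proposition 3

### B.1 Auxiliary lemmas

**Proof of Lemma 1.** Every feasible pair $(z,z')$ satisfies

$$\mathbb E\,\ell(f,z')\le\lambda_i+\mathbb E[\ell(f,z')-\lambda_ic_i(z,z')]\le L_i(f,\lambda).$$

For the converse, let $U(r)\in[0,1]$ be the robust risk of $f$ on source $i$ at radius $r\ge0$. This function is nondecreasing, and it is concave because couplings can be mixed. Let $\lambda_i\ge0$ be a supergradient at $r=1$. Since $0\le U(0)\le U(1)-\lambda_i$, we have $\lambda_i\le1$. Every pair with $z\sim P_i$ and finite expected cost $r$ satisfies

$$\mathbb E[\ell(f,z')-\lambda_ic_i(z,z')]\le U(r)-\lambda_ir\le U(1)-\lambda_i. \tag{1}$$

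Fix $\eta>0$. By the selection theorem for Borel optimization problems [4, Proposition 7.50], there is a universally measurable map $z\mapsto z'$ that attains the supremum in $\phi$ within $\eta$. Use this map where its cost is at most $M$, and use $z'=z$ elsewhere. Apply (1), let $M\to\infty$ by bounded convergence, and then let $\eta\to0$. We obtain $L_i(f,\lambda)\le U(1)=R_i(f)$. ∎

The next lemma is the central step. It concerns a fixed list of examples.

**Lemma 2 (Leave-One-Out Bound).** *Let $s\ge2m$ and fix examples $\xi_t=(i_t,z_t)$ for $t\in[s]$. For every $I\subseteq[k]$ and $\theta^*\in\Theta$,*

$$\frac1s\sum_{t=1}^s\phi_I(\bar\theta_{[s]\setminus\{t\}};\xi_t)\le\mathbb E_A\hat J_A(\theta^*)+2\mathfrak R(m)+7\sqrt{k/m},$$

*where $A$ is a uniformly random $m$-subset of $[s]$.*

*Proof.* Fix $\eta>0$. For each $t$, choose $z_t'$ attaining the supremum in $\phi(\bar\theta_{[s]\setminus\{t\}};\xi_t)$ within $\eta$. Put $\rho_t:=c_{i_t}(z_t,z_t')<\infty$. These choices depend on the whole list, but not on the random set $A$. Define

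$$\psi_t(f,\lambda):=\mathbf 1\{i_t\in I\}\Big(\lambda_{i_t}+\ell(f,z_t')-\min\{\lambda_{i_t}\rho_t,1\}-v\Big).$$

This function has three properties:

- **(a)** It is jointly convex in $(f,\lambda)$.
- **(b)** It satisfies $\phi_I(\bar\theta_{[s]\setminus\{t\}};\xi_t)\le\psi_t(\bar\theta_{[s]\setminus\{t\}})+\eta$, by the choice of $z_t'$.
- **(c)** It satisfies $\psi_t(\theta)\le\phi_I(\theta;\xi_t)$ for every $\theta$. If $\lambda_{i_t}\rho_t\le1$, take $z'=z_t'$ in the supremum. Otherwise take $z'=z_t$ and use $\ell(f,z_t')-1\le0\le\ell(f,z_t)$.

Let $(A,B)$ be a uniformly random pair of disjoint $m$-subsets of $[s]$. Then

$$\begin{aligned}
\frac1s\sum_{t=1}^s\phi_I(\bar\theta_{[s]\setminus\{t\}};\xi_t)-\eta
&\le\frac1s\sum_{t=1}^s\mathbb E[\psi_t(\theta_A)\mid t\notin A]\\
&=\mathbb E\,\frac1m\sum_{t\in B}\psi_t(\theta_A)\\
&\le\mathbb E\,\frac1m\sum_{t\in A}\psi_t(\theta_A)+\mathbb E\sup_{\theta\in\Theta}\frac1m\Big(\sum_{t\in B}\psi_t(\theta)-\sum_{t\in A}\psi_t(\theta)\Big).
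\end{aligned}\tag{2}$$

The first inequality uses (b) and (a). The equality holds because both sides average uniformly over the pairs $(t,A)$ with $t\notin A$.

By (c), the first term in the last line is at most

$$\mathbb E\hat J_A(\theta_A)\le\mathbb E\hat J_A(\theta^*)+1/m.$$

For the second term, pair the elements of $A$ and $B$ at random and swap each pair independently with probability $1/2$. This preserves the law of $(A,B)$. The term is therefore at most

$$\frac2m\max_{|C|=m}\mathbb E_\sigma\sup_{\theta\in\Theta}\sum_{t\in C}\sigma_t\psi_t(\theta).$$

Fix $C$, and let $m_i$ count its elements with $i_t=i$. We bound the contributions to this Rademacher sum separately.

The term involving $v$ has mean zero. The loss term contributes at most $m\mathfrak R(m)$, since deleting the summands with $i_t\notin I$ cannot increase the expected supremum, by Jensen's inequality. The term linear in $\lambda_i$ contributes at most $\sqrt{m_i}$.

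For the remaining term, write

$$\min\{\lambda_i\rho_t,1\}=\int_0^1\mathbf 1\{\lambda_i\rho_t>u\}\,du.$$

Order the indices from source $i$ by decreasing $\rho_t$. Each indicator selects an initial segment of this order. The contribution is thus at most the expected maximal absolute partial sum of $m_i$ independent signs. By Doob's inequality, this is at most $2\sqrt{m_i}$.

Since $\sum_i\sqrt{m_i}\le\sqrt{km}$, the second term in (2) is at most $2\mathfrak R(m)+6\sqrt{k/m}$. Use $1/m\le\sqrt{k/m}$ and let $\eta\to0$. ∎

### B.2 Completion of the proof

Fix $\theta^*\in\Theta$ with $J(\theta^*)\le\inf_\Theta J+\sqrt{k/m}$. Put

$$\Lambda:=\log(2^{k+2}/\delta)\le2.1\,(k+\log(1/\delta)).$$

All sums over $s$ below run from $2m+1$ to $3m$.

**The comparator.** Let $U_s$ be the average of $\hat J_A(\theta^*)$ over the $m$-subsets of $[s]$. We can write

$$\hat J_{[m]}(\theta^*)=\sum_{i=1}^k(Y_i)_+,\qquad Y_i:=\frac1m\sum_{t=1}^m\phi_{\{i\}}(\theta^*;\xi_t).$$

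Here $Y_i$ has mean $w_i(L_i(\theta^*)-v)$ and variance at most $4w_i/m$. Consequently,

$$\mathbb EU_s\le J(\theta^*)+\sum_i2\sqrt{w_i/m}\le J(\theta^*)+2\sqrt{k/m}.$$

Changing one example changes each $\hat J_A(\theta^*)$ by at most $2/m$, and it affects at most half of the $m$-subsets of $[s]$. Thus $\frac1m\sum_sU_s$ has bounded differences $1/m$ in $3m$ variables. By McDiarmid's inequality, except with probability $e^{-\Lambda}$,

$$\frac1m\sum_sU_s\le J(\theta^*)+2\sqrt{k/m}+\sqrt{3\Lambda/(2m)}. \tag{3}$$

**The backward martingale.** Fix $I$ and put $X_s:=\phi_I(\bar\theta_{[s-1]};\xi_s)$. Let $\mathcal G_s$ be generated by the multiset $\{\xi_1,\dots,\xi_s\}$ and by $\xi_{s+1},\dots,\xi_{3m}$. Then $\mathcal G_s\subseteq\mathcal G_{s-1}$, and $X_s$ is $\mathcal G_{s-1}$-measurable.

By exchangeability, $\mathbb E[X_s\mid\mathcal G_s]$ equals the left side of Lemma 2. Each $X_s$ lies in a fixed interval of length $2$. The Azuma–Hoeffding inequality, applied in decreasing order of $s$, gives

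$$\frac1m\sum_sX_s\le\frac1m\sum_sU_s+2\mathfrak R(m)+7\sqrt{k/m}+\sqrt{2\Lambda/m}, \tag{4}$$

except with probability $e^{-\Lambda}$.

**The forward martingale.** We also have

$$\mathbb E[X_s\mid\xi_1,\dots,\xi_{s-1}]=\sum_{i\in I}w_i\big(L_i(\bar\theta_{[s-1]})-v\big).$$

Convexity of $L_i$ and the Azuma–Hoeffding inequality give

$$\sum_{i\in I}w_i\big(L_i(\hat\theta)-v\big)\le\frac1m\sum_sX_s+\sqrt{2\Lambda/m}, \tag{5}$$

except with probability $e^{-\Lambda}$.

By a union bound, (3)–(5) hold for all $I$ with probability at least $1-(2^{k+1}+1)e^{-\Lambda}\ge1-\delta$. Maximizing (5) over $I$ gives $J(\hat\theta)\le S+e_m$. Maximizing (4) and using (3) gives

$$S\le\inf_\Theta J+2\mathfrak R(m)+10\sqrt{k/m}+\big(\sqrt{3/2}+\sqrt2\big)\sqrt{\Lambda/m}\le\inf_\Theta J+e_m.\qquad∎$$

## C Proof of Theorem 2

We first justify the reuse of training and holdout samples. We then bound the risk and the number of samples.

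### C.1 Auxiliary lemmas

**Lemma 3 (Training Reuse).** *With probability at least $1-\delta/3$, every round satisfies*

$$v_t\le\mathrm{OPT}+\gamma,\qquad\sum_iw_{t,i}\,(L_i(\theta_t)-v_t)_+\le2\gamma .$$

*Proof.* For the analysis, draw in advance an independent sequence of $3m$ source indices for every round $t$ and every exponent vector $a\in\{0,\dots,K\}^k$, using weights proportional to $2^{a_i}$. The algorithm uses the sequence indexed by $(t,a_t)$.

For fixed $(t,a)$, Step 2 produces independent examples from these weights. Apply Proposition 3 to every triple $(t,a,v)$ with failure probability $\delta/(3T|V|(K+1)^k)$. The choice of $m$ gives $e_m\le\gamma$. With probability at least $1-\delta/3$, the proposition holds for all triples, including those visited.

There is a level $v\in V\cap(\mathrm{OPT},\mathrm{OPT}+\gamma]$. At this level, Lemma 1 gives $\inf_\Theta J=0$, so the score is at most $\gamma$. Hence $v_t\le\mathrm{OPT}+\gamma$, and the score at $v_t$ is also at most $\gamma$. The inequality $J(\hat\theta)\le S+e_m$ at level $v_t$ gives the second claim. ∎

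**Lemma 4 (Holdout Reuse).** *With probability at least $1-\delta/3$, we have $|\hat L_i(\theta_t)-L_i(\theta_t)|\le\gamma$ for all $i$ and $t$.*

*Proof.* Fix $i$ and a nondecreasing sequence $\alpha\in\{0,\dots,K\}^T$. Consider a modified run, with the same samples and pre-drawn indices, in which $a_{t,i}$ is replaced by $\alpha_t$.

Holdout $i$ affects the iterates only through the exponents $a_{t,i}$. The iterates $\theta_t^\alpha$ of the modified run are therefore independent of this holdout. By Hoeffding's inequality,

$$\Pr\big(|\hat L_i(\theta_t^\alpha)-L_i(\theta_t^\alpha)|>\gamma\big)\le2e^{-b\gamma^2/2}.$$

There are $\binom{T+K}K$ sequences $\alpha$. By the choice of $b$, the total failure probability over all $(i,t,\alpha)$ is at most $\delta/3$.

In the actual run, $(a_{t,i})_{t\le T}$ is one of these sequences, because $g_{t,i}\ge0$. By induction on $t$, the actual run coincides with the modified run for that sequence. ∎

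**Lemma 5 (Growth of the Weights).** *On the events of Lemmas 3 and 4,*

$$\max_iG_{T,i}\le6\gamma T,\qquad\sum_i\max_{t\le T}w_{t,i}\le2(1+3\gamma T).$$

*Proof.* The two lemmas give $\sum_iw_{t,i}g_{t,i}\le3\gamma/2$. Define

$$\Phi_t:=\sum_i2^{G_{t,i}},\qquad p_{t,i}:=2^{G_{t-1,i}}/\Phi_{t-1}.$$

We show by induction that $\Phi_t\le ke^{3\gamma t}$, which holds for $t=0$. Whenever this bound holds at some $t\le T$, it implies

$$G_{t,i}\le\log_2k+3\gamma T\log_2e\le6\gamma T\le K .$$

Suppose that it holds at $t-1$. Then $a_{t,i}=\lfloor G_{t-1,i}\rfloor$, so $w_{t,i}/2\le p_{t,i}\le2w_{t,i}$ and

$$\sum_ip_{t,i}g_{t,i}\le3\gamma. \tag{6}$$

Since $g_{t,i}\in[0,1]$, we have $2^{g_{t,i}}\le1+g_{t,i}$. Hence $\Phi_t\le(1+3\gamma)\Phi_{t-1}$. This completes the induction and proves the first claim.

For the second claim, $\Phi_t\ge\Phi_{t-1}$ implies $p_{t+1,i}\le p_{t,i}(1+g_{t,i})$. Therefore

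$$\max_{t\le T}p_{t,i}\le p_{1,i}+\sum_{t=1}^Tp_{t,i}g_{t,i}.$$

Sum over $i$, apply (6), and use $w_{t,i}\le2p_{t,i}$. ∎

### C.2 Completion of the proof

Work on the events of Lemmas 3 and 4. For each $i$, Lemma 1, joint convexity and Lemma 5 give

$$R_i(\hat f)\le\frac1T\sum_{t=1}^TL_i(\theta_t)\le\frac1T\sum_{t=1}^T(v_t+2g_{t,i}+\gamma)\le\mathrm{OPT}+14\gamma=\mathrm{OPT}+\varepsilon .$$

It remains to count samples. Let $N_{t,i}$ be the number of samples read from stream $i$ in round $t$. Given the past, it is binomial with mean $3mw_{t,i}$, so its conditional exponential moment is at most $e^{6mw_{t,i}}$. By Markov's inequality and a union bound, except with probability $\delta/3$,

$$N_{t,i}\le6mw_{t,i}+\log(3kT/\delta)\quad\text{for all }t,i.$$

Because the streams are rewound, source $i$ supplies only $\max_tN_{t,i}$ training samples. By Lemma 5, the total number of samples is at most

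$$kb+12m(1+3\gamma T)+k\log(3kT/\delta). \tag{7}$$

Both $\gamma T$ and $K$ are $O(\log2k)$, and $T/K\le1/(6\gamma)$. Thus

$$\log\binom{T+K}K\le K\log\big(e(1+T/K)\big)=O\big(\log(2k)\log(1/\varepsilon)\big).$$

It follows that

$$b=O\Big(\frac{\log(2k)\log(1/\varepsilon)+\log(1/\delta)}{\varepsilon^2}\Big),\qquad m\le m_{\mathcal H}\Big(\frac\varepsilon{56}\Big)+O\Big(\frac{k\log\log(4k)+\log(1/(\varepsilon\delta))}{\varepsilon^2}\Big).$$

Substituting into (7) and using $\log(2k)\le k$ gives the stated bound. The three failure probabilities sum to $\delta$. ∎

## D Proof of Theorem 3

Let $q:=\lceil6/\varepsilon\rceil$. Fix $\lambda\in\{1/q,2/q,\dots,1\}$ and put $\beta:=\min\{1,\lambda\kappa\}$. For $f:\mathcal X\to[0,1]$, define

$$A_\lambda(f):=\mathbb E\sup_{x':\,\lambda c_0(x,x')<u}|f(x')-y|,$$

where $(x,y)\sim P_1$ and $u$ is independent and uniform on $(0,\beta]$.

**Reduction to a random radius.** Let $g$ be a $\{0,1\}$-valued classifier. The infimal cost of making $g$ err from $(x,y)$ is

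$$\mu=\min\big\{\kappa,\ \inf\{c_0(x,x'):g(x')\ne y\}\big\}.$$

Hence $\phi((g,\lambda);1,z)=\lambda+(1-\lambda\mu)_+$. Write $(1-\lambda\mu)_+=\int_0^1\mathbf 1\{\lambda\mu<u\}\,du$ and split the integral at $\beta$. Taking expectations gives

$$L_1(g,\lambda)=\lambda+(1-\beta)+\beta A_\lambda(g). \tag{8}$$

The functional $A_\lambda$ is itself a robust risk, on the instance space of pairs $(x,u)$. Its cost is zero when $u$ and $y$ are unchanged and $\lambda c_0(x,x')<u$, and is infinite otherwise. The learner can generate $u$. Hypotheses ignore $u$, so the VC dimension is still $d$.

Apply Theorem 1 for each $\lambda$, using the same samples from $P_1$, and take a union bound. With $O(q^2(d+\log(q/\delta)))$ samples and probability at least $1-\delta/2$, we obtain predictors $f_\lambda\in\operatorname{conv}\mathcal H$ with

$$A_\lambda(f_\lambda)\le\inf_{h\in\mathcal H}A_\lambda(h)+1/q\quad\text{for all }\lambda\text{ in the grid}. \tag{9}$$

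**Rounding.** Put $g_{\lambda,j}:=\mathbf 1\{f_\lambda\ge j/q\}$ for $j\in[q]$. Fix $(x,y,u)$ and let $E:=\{x':\lambda c_0(x,x')<u\}$.

If $y=0$, then $g_{\lambda,j}$ errs on $E$ only if $j/q\le\sup_Ef_\lambda$. If $y=1$, it errs on $E$ only if $j/q>\inf_Ef_\lambda$. In both cases, the fraction of such $j$ is at most $\sup_E|f_\lambda-y|+1/q$. Taking expectations,

$$\min_{j\in[q]}A_\lambda(g_{\lambda,j})\le A_\lambda(f_\lambda)+1/q. \tag{10}$$

**Selection.** Choose $h\in\mathcal H$ with $R(h)\le\mathrm{OPT}+1/q$, and round its multiplier from Lemma 1 up to a grid value $\lambda$. The supremum in $\phi$ is nonincreasing in the multiplier, so $L_1(h,\lambda)\le\mathrm{OPT}+2/q$. By (8)–(10), some $j$ satisfies

$$L_1(g_{\lambda,j},\lambda)\le\mathrm{OPT}+4/q.$$

By Hoeffding's inequality, $O(q^2\log(q/\delta))$ fresh samples estimate all $q^2$ values $L_1(g_{\lambda,j},\lambda)$ within $1/q$, with probability at least $1-\delta/2$. Return the classifier with the smallest estimate. By Lemma 1, its robust risk is at most $\mathrm{OPT}+6/q\le\mathrm{OPT}+\varepsilon$. ∎

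## References

The concentration inequalities used above can be found in [3].

[1] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. *FOCS*, 2023.

[2] M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

[3] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

[4] D. Bertsekas and S. Shreve. *Stochastic Optimal Control: The Discrete-Time Case*. Academic Press, 1978.

[5] J. Blanchet and K. Murthy. Quantifying distributional model risk via optimal transport. *Mathematics of Operations Research*, 2019.

[6] A. Blum, N. Haghtalab, A. Procaccia and M. Qiao. Collaborative PAC learning. *NeurIPS*, 2017.

[7] S. Dughmi, Y. Kalayci and G. York. Is transductive learning equivalent to PAC learning? *ALT*, 2025.

[8] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.

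[9] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[10] R. Gao and A. Kleywegt. Distributionally robust stochastic optimization with Wasserstein distance. *Mathematics of Operations Research*, 2023.

[11] N. Haghtalab, M. Jordan and E. Zhao. On-demand sampling: Learning optimally from multiple distributions. *NeurIPS*, 2022.

[12] T. Le and J. Malick. Universal generalization guarantees for Wasserstein distributionally robust models. *ICLR*, 2025.

[13] J. Lee and M. Raginsky. Minimax statistical learning with Wasserstein distances. *NeurIPS*, 2018.

[14] Y. Liu, Z. Li, P. You and A. Cherukuri. Communication-efficient distributionally robust federated averaging with multi-source data. arXiv:2611.20060, 2026.

[15] O. Montasser. Bagging robustly learns VC classes with linear sample complexity. Preprint, 2026.

[16] O. Montasser, S. Hanneke and N. Srebro. VC classes are adversarially robustly learnable, but only improperly. *COLT*, 2019.

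[17] M. Mohri, G. Sivek and A. T. Suresh. Agnostic federated learning. *ICML*, 2019.

[18] B. Peng. The sample complexity of multi-distribution learning. *COLT*, 2024.

[19] A. Sinha, H. Namkoong and J. Duchi. Certifying some distributional robustness with principled adversarial training. *ICLR*, 2018.

[20] Z. Zhang, W. Zhan, Y. Chen, S. S. Du and J. D. Lee. Optimal multi-distribution learning. *COLT*, 2024.
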